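# Hardness of Finding Short Integral and Totally Unimodular Cycle Bases

Claude

*Autonomous unpublished manuscript*

**Abstract:** A cycle basis of a graph is integral if every cycle can be obtained from it by additions and removals. It is totally unimodular if its cycle matrix is totally unimodular. The complexity of finding a minimum weight basis in these two classes was left open in the classification of cycle bases. This paper proves that both problems are NP-hard, and that they are NP-hard to approximate within some constant factor, even with unit weights. For integral bases, this holds in graphs of maximum degree 3 and also for bases of directed cycles. The main tool is a two-level decomposition that resembles the construction of basis path sets in neural networks.

## 1 Introduction

Short cycle bases are used in electrical networks, chemistry and periodic scheduling [1]. Different applications need different kinds of bases. For example, the cycle formulation of periodic timetabling needs a basis that represents every cycle with integer coefficients [2,3]. Liebchen and Rizzi [4] organized these kinds into a hierarchy. A minimum weight basis over GF(2) or over the rationals can be found in polynomial time [5,6]. For strictly fundamental bases [7,8] and weakly fundamental bases [9], the problem is NP-hard and even APX-hard. Recently Riccardi and Lindner [10] studied forward and integer cycle bases, and transferred the hardness of weakly fundamental bases to bases of directed cycles.

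Integral bases and totally unimodular bases lie between the strictly fundamental bases and the bases over a field. Can a minimum basis of either class be found in polynomial time? The integral question goes back to [2], and both were left open in [4] and in the survey [1]. We know of no later solution. The known hardness results do not settle them, because enlarging a hard class of bases can make minimization easy.

Our starting point is the work of Zhu, Meng, Chen and Ma [11] on basis path sets. They represent all input-output paths of a layered network by additions and removals of $m-H$ paths, where $m$ counts edges and $H$ counts hidden nodes. If all input and output nodes are identified, such a set becomes an integral cycle basis. Their construction gives each node one direct edge and treats the other edges as cross edges. For networks with skipping edges they work on two levels. The upper level selects independent substructure vectors by linear algebra, and the lower level builds a basis inside each substructure.

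Our hard instances for integral bases have a similar hierarchy. Our substructures keep the lower level easy, but their vectors are arbitrary integer vectors. The upper level must then select vectors that are independent modulo several primes at once, and this encodes satisfiability.

Several ingredients have earlier sources. The substructures are triangulated cells of the classical presentation complex [12]. The relation between determinants of triangle sets and torsion appears in [13], and its relation to total unimodularity in [14]. Using several primes follows the familiar hardness of intersecting three or more matroids. Hardness results on subdeterminants of general integer matrices are also known, see [15].

This paper makes three contributions.

1. It is NP-complete to decide whether a graph has an integral basis of triangles, and whether one of its minimum cycle bases is integral.
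2. Minimum integral cycle bases are NP-hard to approximate within some constant factor. This holds for unit weights and maximum degree 3, and also for forward bases of digraphs.
3. Minimum totally unimodular cycle bases are NP-hard to approximate within some constant factor, again for unit weights.

## 2 Basic Knowledge

### 2.1 Basic definitions and basic operations on cycles

Let $G=(V,E)$ be a connected graph with positive edge weights and a reference orientation of each edge. Fix a root $s$ and call the other nodes hidden. Let $m=|E|$, $H=|V|-1$ and $\nu=m-H$.

**Definition 1** (cycle and cycle lattice) A cycle is a nonempty closed walk without repeated nodes or edges. We identify it with its signed incidence vector in $\{0,\pm1\}^E$. Its weight is the sum of its edge weights. The cycle lattice $\mathcal Z(G)$ consists of the integer vectors that satisfy flow conservation at every node.

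Adding and removing cycles means adding and subtracting their vectors. When we speak of membership in a basis, we do not distinguish a cycle from its reverse.

**Definition 2** (direct edge and cross edge) Assign to every hidden node one incident edge, so that following the assigned edges always leads to $s$. These direct edges form a spanning tree. The other $\nu$ edges are cross edges. Each cross edge closes one fundamental cycle with the tree.

Restriction to the cross edges is an isomorphism from $\mathcal Z(G)$ to $\mathbb Z^\nu$. It sends the fundamental cycles to the unit vectors.

### 2.2 Integral and totally unimodular cycle bases

**Definition 3** (classes of bases) A cycle basis $B$ is a set of $\nu$ cycles that are linearly independent over $\mathbb Q$. Its weight is the sum of the weights of its cycles, and its cycle matrix has these cycles as columns. The basis is

- *integral* if it generates $\mathcal Z(G)$ over $\mathbb Z$;
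- *totally unimodular* if every square submatrix of its cycle matrix has determinant $0$ or $\pm1$;
- *forward*, when $G$ is a digraph, if all its cycles are directed.

**Property 1** Every $\mathbb Z$-basis of $\mathcal Z(G)$ is linearly independent modulo every prime.

Indeed, its restriction to the cross edges has determinant $\pm1$. The next property is the classical total unimodularity of network matrices [16].

**Property 2** The fundamental cycles of a spanning tree form a totally unimodular basis.

**Lemma 1** (see also [1,4]) In a totally unimodular basis, every cycle has all its coefficients in $\{0,\pm1\}$.

**Proof:** Given a cycle $C$, choose a spanning tree containing all but one of its edges. Let $\Gamma$ be the restriction of the cycle matrix to the cross edges. The coefficient vector of $C$ is, up to sign, a column of $\Gamma^{-1}$. Since $\det\Gamma=\pm1$ and all cofactors lie in $\{0,\pm1\}$, the claim follows. ∎

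### 2.3 The starting problem

A 3CNF-5 formula $F$ has three distinct variables in every clause, and every variable occurs in exactly five clauses. Let $N$ be the number of clauses. Let $\mathrm{sat}(F)$ be the largest number of clauses satisfied by one assignment.

**Property 3** (Feige [17]) There is a constant $\delta>0$ such that it is NP-hard to distinguish 3CNF-5 formulas with $\mathrm{sat}(F)=N$ from those with $\mathrm{sat}(F)\le(1-\delta)N$.

## 3 Triangle Representation of Integer Vectors

This section builds the lower level. Given nonzero vectors $\alpha_1,\dots,\alpha_R\in\mathbb Z^d$, we construct a graph in which choosing a basis of triangles amounts to choosing a basis among these vectors.

Start with $d$ oriented cycles $P_1,\dots,P_d$ of length 4 that share only the root $s$. We call them petals.

**Definition 4** (substructure) For a vector $\alpha_r$, put $n=n_r=4\|\alpha_r\|_1$. Form a closed walk $v_0,v_1,\dots,v_n=v_0$ from $s$ as follows. For $l=1,\dots,d$, it goes around $P_l$ exactly $|\alpha_r(l)|$ times, in the direction given by the sign of $\alpha_r(l)$. The substructure $G_r$ adds new nodes $u_0,\dots,u_{n-1},z$ and new edges

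$$u_iv_i,\qquad u_iv_{i+1},\qquad u_iu_{i+1},\qquad u_iz\qquad(i\bmod n).$$

Its oriented triangles are

$$T_i^1=(v_i,v_{i+1},u_i),\qquad T_i^2=(u_i,v_{i+1},u_{i+1}),\qquad T_i^3=(u_i,u_{i+1},z).$$

Let $\mathcal T_r$ be the set of these $3n_r$ triangles, and let $B_r=\mathcal T_r\setminus\{T^3_{n-1}\}$.

Let $G(\alpha)$ be the simple graph formed by the petals and all substructures. The substructure $G_r$ adds $m_r=4n_r$ edges and $H_r=n_r+1$ hidden nodes. Hence

$$|B_r|=m_r-H_r,\qquad \nu=d+\sum_{r=1}^R(m_r-H_r).\tag{1}$$

Every new edge of $G_r$ occurs in two triangles of $\mathcal T_r$, with opposite directions. Only the closed walk remains in their sum, so

$$\sum_{T\in\mathcal T_r}T=\sum_{l=1}^d\alpha_r(l)P_l.\tag{2}$$

**Lemma 2** Every triangle of $G(\alpha)$ belongs to exactly one set $\mathcal T_r$. Moreover, $\{P_1,\dots,P_d\}\cup\bigcup_rB_r$ is an integral basis.

**Proof:** The petals contain no triangle, and new nodes of different substructures are not adjacent. So a triangle uses new nodes of exactly one substructure.

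A triangle containing $z$ is some $T^3_i$. The nodes $u_i$ alone form no triangle, because $n\ge4$. The closed walk never reverses an edge immediately, so $v_i\ne v_{i+2}$. Hence the only common neighbor of $u_i$ and $u_{i+1}$ on the petals is $v_{i+1}$, which gives $T_i^2$. A triangle whose only new node is $u_i$ is $T_i^1$.

For the second claim, take three edges of each petal as direct edges. In each substructure, give $u_i$ the direct edge $u_iv_i$, and give $z$ the direct edge $zu_0$.

List the petals first. Then, for each substructure, list all $T_i^1$, all $T_i^2$, and $T_0^3,\dots,T_{n-2}^3$. Each listed cycle contains exactly one cross edge that has not appeared earlier. For the three kinds of triangles, this edge is $u_iv_{i+1}$, $u_iu_{i+1}$ and $u_{i+1}z$, respectively. The restriction to the cross edges is therefore a triangular $\nu\times\nu$ matrix with diagonal entries $\pm1$. ∎

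The next lemma connects the two levels. For a set $\Pi$ of primes, call a family of integer vectors $\Pi$-independent if it is linearly independent modulo each prime in $\Pi$.

**Lemma 3**

(a) Suppose that $(\alpha_r)_{r\in J}$ is a basis of $\mathbb Q^d$. Then

$$B(J)=\bigcup_{r\in J}\mathcal T_r\ \cup\ \bigcup_{r\notin J}B_r$$

is a cycle basis of $G(\alpha)$. It is integral if $(\alpha_r)_{r\in J}$ is a basis of $\mathbb Z^d$.

(b) Suppose that every $\Pi$-independent subfamily of $\alpha_1,\dots,\alpha_R$ has at most $d-h$ members. Then every $\Pi$-independent set of triangles has at most $\nu-h$ members.

**Proof:** (a) By (1), $B(J)$ has $\nu$ members. By (2), every petal is a rational combination of these members. It is an integer combination if the selected vectors generate $\mathbb Z^d$. Since $B(J)$ also contains every $B_r$, Lemma 2 proves both statements.

(b) Let $X$ be a $\Pi$-independent set of triangles, and put $J=\{r:\mathcal T_r\subseteq X\}$. The sets $\mathcal T_r$ are disjoint. So by (2), a nontrivial relation among $(\alpha_r)_{r\in J}$ modulo $p$ would give a nontrivial relation in $X$ modulo $p$. Hence $|J|\le d-h$, and

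$$|X|\le\sum_r(|\mathcal T_r|-1)+|J|\le\nu-h.\qquad∎$$

For example, take $d=1$, $\alpha_1=2$ and $\alpha_2=3$. The triangles generate the whole cycle lattice, because $3-2=1$. However, neither vector is $\{2,3\}$-independent, so no integral basis consists of triangles.

## 4 Hierarchical Reduction for Integral Cycle Bases

The upper level encodes a formula by integer vectors. An occurrence is a literal together with a clause containing it. Two occurrences conflict if their literals are complementary.

Let $\Pi=\{2,3,5,7,211\}$, and note that $211=2\cdot3\cdot5\cdot7+1$. For $p\in\{2,3,5,7\}$, fix an integer $\kappa_p$ that is $1$ modulo $p$ and $0$ modulo the other four primes.

**Algorithm HR**

**Input:** A 3CNF-5 formula $F$ with $N$ clauses

**Output:** A graph $G$ with unit weights

*% Step 1. (The upper level) %*

1. The conflicts of one variable form a bipartite graph of maximum degree at most 4. Color its edges properly with the colors $2,3,5,7$. Write $p(o,o')$ for the color of the conflict between $o$ and $o'$.
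2. Give each clause $j$, with occurrences $o_1,o_2,o_3$, its own three coordinates of $\mathbb Z^{3N}$. Call their unit vectors $g_j,a_{o_1},a_{o_2}$, and set
$$a_{o_3}=211g_j-a_{o_1}-a_{o_2}.$$
3. For every occurrence $o$ in clause $j$, set
$$f_o=a_o-210g_j+\sum_{o'\text{ conflicts with }o}\kappa_{p(o,o')}\,a_{o'}.$$

*% Step 2. (The lower level) %*

4. Let $\alpha$ be the family of all $6N$ vectors $a_o$ and $f_o$. Output $G=G(\alpha)$.

All these vectors are nonzero, and their $\ell_1$ norms are bounded by an absolute constant. Thus $G$ is built in polynomial time, and both $m$ and $\nu$ are $\Theta(N)$.

**Lemma 4** If $F$ is satisfiable, then $\alpha$ contains a basis of $\mathbb Z^{3N}$. In general, every $\Pi$-independent subfamily of $\alpha$ has at most $2N+\mathrm{sat}(F)$ members.

**Proof:** Fix a satisfying assignment and select one true occurrence in every clause. Take $f_o$ for each selected occurrence and $a_o$ for every other occurrence.

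Let $o$ be selected in clause $j$, and let $o',o''$ be the other occurrences of this clause. Every occurrence conflicting with $o$ is false, so its $a$-vector has been taken. Subtracting multiples of these vectors from $f_o$ leaves

$$a_o-210g_j=g_j-a_{o'}-a_{o''}.$$

Therefore the chosen vectors generate $g_j$, and then also $a_o$. These $3N$ vectors generate $\mathbb Z^{3N}$, so they form a basis.

Now consider a $\Pi$-independent subfamily. If $o$ and $o'$ conflict with color $p$, then

$$f_o\equiv a_o+a_{o'}\equiv f_{o'}\pmod p.$$

So the subfamily cannot contain both. Hence some assignment makes true every occurrence whose $f$-vector is in the subfamily.

Modulo 211, the six vectors of a clause are supported on its three coordinates, and its three $a$-vectors sum to zero. Thus each clause contributes at most three vectors. If it contributes three, one of them is an $f$-vector, and the assignment satisfies the clause. ∎

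Lemmas 3(b) and 4 give the following bound for every $\Pi$-independent set $X$ of triangles of $G$:

$$|X|\le\nu-\big(N-\mathrm{sat}(F)\big).\tag{3}$$

**Theorem 1** The following statements hold for unit weights.

(a) It is NP-complete to decide whether a simple graph has an integral basis of triangles. It is also NP-complete to decide whether one of its minimum cycle bases is integral.

(b) For some constant $\varepsilon>0$, it is NP-hard to approximate the minimum weight of an integral basis within a factor $1+\varepsilon$, even in graphs of maximum degree 3.

(c) For some constant $\varepsilon>0$, it is NP-hard to approximate the minimum weight of a forward integral basis of a strongly connected digraph within a factor $1+\varepsilon$.

**Proof:** (a) Run Algorithm HR. If $F$ is satisfiable, Lemmas 3(a) and 4 give an integral basis of triangles, which has weight $3\nu$. If $\mathrm{sat}(F)\le(1-\delta)N$, then Property 1 and (3) show that every integral basis has at least $\delta N$ cycles of length at least 4. Its weight is therefore at least $3\nu+\delta N$.

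For every $F$, the vectors $a_o$ form a basis of $\mathbb Q^{3N}$. By Lemma 3(a), the minimum cycle bases of $G$ are thus exactly its bases of triangles. So both problems are NP-hard by Property 3.

Both problems lie in NP. Integrality is checked by one determinant, and the minimum weight of a cycle basis is computable in polynomial time [6].

(b) Replace each node of $G$ of degree $D$ by a path on $D$ nodes, each of which receives one incident edge. Then replace each original edge by a path of length $L=m^2$. The new graph $G'$ has maximum degree 3. Reading off the flow along the original edges is an isomorphism from $\mathcal Z(G')$ to $\mathcal Z(G)$.

A triangle of $G$ lifts to a cycle of length at most $3L+2m$. Conversely, a cycle of $G'$ maps to a nonzero circulation with entries in $\{0,\pm1\}$. Such a circulation is a triangle or uses at least four edges.

If $F$ is satisfiable, the optimum in $G'$ is therefore at most $\nu(3L+2m)$. If $\mathrm{sat}(F)\le(1-\delta)N$, apply Property 1 and (3) to the image of an integral basis. This shows that the optimum is at least $L(3\nu+\delta N)$. The ratio of the two bounds is

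$$\frac{3+\delta N/\nu}{3+2/m},$$

which is bounded away from 1 for large $N$.

(c) We use a lifting by 2-cycles, a device also used in [10]. Replace every edge of $G$ by two opposite arcs. Taking the difference of the flows on opposite arcs maps the new cycle lattice onto $\mathcal Z(G)$. The $m$ directed 2-cycles form a basis of the kernel, both over $\mathbb Z$ and modulo every prime.

If $F$ is satisfiable, take all 2-cycles and the directed lifts of an integral triangle basis. This is a forward integral basis of weight $2m+3\nu$.

Now suppose that $\mathrm{sat}(F)\le(1-\delta)N$. Consider a forward integral basis that omits $i$ of the 2-cycles and has $k$ cycles of length at least 4. It has $\nu+i-k$ triangles, and its weight is at least $2m+3\nu+i+k$.

Modulo each prime, its 2-cycles and triangles span a space of dimension $m+\nu-k$. So the images of its triangles in $G$ have rank at least $\nu-k$. Deleting at most $i$ images for each of the five primes leaves a $\Pi$-independent set of at least $\nu-4i-k$ triangles. By (3), $4i+k\ge\delta N$.

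The weight is therefore at least $2m+3\nu+\delta N/4$. Since $m$ and $\nu$ are $O(N)$, this gives a constant gap. ∎

## 5 Reduction for Totally Unimodular Cycle Bases

The bases of Section 4 need not be totally unimodular, so this class needs different substructures. We now give each variable a set of triangles with two possible centers. Total unimodularity will force the basis to choose one of them.

**Algorithm TR**

**Input:** A 3CNF-5 formula $F$ with $N$ clauses

**Output:** A weighted graph $G$

*% Step 1. Construct the base graph $K$. %*

For every variable $x$, create two nodes $x,\bar x$ joined by an edge. For every clause $j$, create two nodes $b_j,c_j$ joined by an edge. For every literal $\ell$ in clause $j$, add the edges $\ell b_j$, $\bar\ell b_j$ and $\ell c_j$.

*% Step 2. Add handles and the root. %*

Join every two distinct nodes at distance at most 2 in $K$ by a new path of length 3, called a handle. Let $K^+$ be the resulting graph. Obtain $G$ by joining a new root $s$ to all nodes of $K^+$.

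*% Step 3. Set the weights. %*

Let $M=32000$ and $W=6M$. Put $\tau(b_j)=M$, $\tau(c_j)=1-M$, and $\tau(v)=0$ at all other nodes. Give each edge $sv$ weight $W+\tau(v)$. Give each edge $uv$ of $K^+$ weight $W-\tau(u)-\tau(v)$.

The graph $K$ has maximum degree at most 11, so $G$ has $O(N)$ edges. Take the edges at $s$ as direct edges. The cross edges are then the edges of $K^+$, and their fundamental cycles are the triangles $Z_{uv}=(s,u,v)$. Every cycle of $K^+$ is the sum of the $Z_{uv}$ over its oriented edges.

Handles create no triangle in $K^+$. A triangle of $K$ contains either two complementary literals or both nodes of one clause. Also, every edge of $G$ has weight at least $W-M$. The cycles of $G$ are therefore of four types.

| Type | Cycle | Weight |
|---|---|---|
| root triangle | $Z_{uv}$ | $3W$ |
| variable triangle | $(x,\bar x,b_j)$, where $x$ occurs in clause $j$ | $3W-2M$ |
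| literal triangle | $(\ell,b_j,c_j)$, where $\ell$ lies in clause $j$ | $3W-2$ |
| long cycle | at least four edges | at least $4(W-M)=3W+2M$ |

There are $3N$ variable triangles. Put

$$\Lambda=3W\nu-6MN-2N.$$

Suppose that a cycle basis has $k$ long cycles, omits $k'$ variable triangles, and contains $t$ literal triangles. Its weight is at least

$$\Lambda+2(N-t)+2M(k+k'),\tag{4}$$

with equality when $k=0$.

**Lemma 5** If $F$ is satisfiable, then $G$ has a totally unimodular basis of weight $\Lambda$.

**Proof:** Fix a satisfying assignment and select one true literal in each clause. For a true literal $\ell$, let $X_\ell$ consist of the five variable triangles containing $\ell$ and the triangles $(\ell,b_j,c_j)$ of the clauses that select $\ell$. Different sets $X_\ell$ share no edge.

We split some nodes of $G$. For each $X_\ell$ and each node $v\ne\ell$ of its triangles, create a new node $v^\ell$. Move to $v^\ell$ the ends at $v$ of the edges used by $X_\ell$, and add a link $v^\ell v$.

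In the new graph, give every old hidden node its edge to $s$ as direct edge. Give $v^\ell$ its edge to $\ell$. There are three kinds of cross edges.

- The edge opposite to $\ell$ in a triangle of $X_\ell$ has that triangle as its fundamental cycle.
- A link $v^\ell v$ has fundamental cycle $(s,\ell,v^\ell,v)$.
- An edge $e$ of $K^+$ used by no $X_\ell$ has fundamental cycle $Z_e$.

By Property 2, these cycles form a totally unimodular basis.

Now contract the links. They form a forest, so contraction is an isomorphism of cycle lattices. On the cycle matrix it only deletes rows, and it turns $(s,\ell,v^\ell,v)$ into the triangle $Z_{\ell v}$. We obtain a totally unimodular basis of $G$ with $k=k'=0$ and $t=N$. By (4), its weight is $\Lambda$. ∎

**Lemma 6** Every totally unimodular basis $B$ of $G$ satisfies

$$t\le\mathrm{sat}(F)+M(k+k').$$

**Proof:** Let $X$ be the set of triangles of $K$ that belong to $B$, and let $E_X$ be the set of their edges.

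At each node $u$, consider the equivalence relation on the incident edges of $E_X$ generated by lying in a common triangle of $X$. Replace $u$ by one copy for each equivalence class. This gives a graph $\widetilde K$ with edge set $E_X$, in which every triangle of $X$ is still a triangle. Call the connected components of $\widetilde K$ clusters. We will show that almost every cluster is spanned by a star, and read an assignment from the centers.

*First, we set aside the edges affected by long cycles.* Call a handle damaged if $Z_e\notin B$ for one of its edges $e$. The only triangle containing a handle edge $e$ is $Z_e$. In the $\nu$ cross-edge coordinates, the $\nu-k$ independent triangles of $B$ therefore vanish on every handle edge with $Z_e\notin B$. Hence at most $k$ handles are damaged.

Write $K[u]$ for the set consisting of $u$ and its neighbors in $K$. Call an edge $uv$ of $K$ spoiled if a damaged handle has an end in $K[u]\cup K[v]$. One handle spoils at most $2\cdot12\cdot11=264$ edges. Put

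$$Y_0=\{e\in E_X:Z_e\in B\},\qquad Y=\{e\in Y_0:e\text{ is not spoiled}\}.$$

Then $|Y_0\setminus Y|\le264k$.

*Secondly, every edge $y=uv\in Y$ has an end in $\widetilde K$ that meets no other edge of $Y$.* For an oriented edge $e$ of $K^+$, let $\varphi(e)$ be the coefficient of $Z_y$ when $Z_e$ is expanded in $B$. Reversing $e$ changes the sign of $\varphi(e)$. By Lemma 1, $\varphi(e)\in\{0,\pm1\}$. We have $\varphi(y)\ne0$, while $\varphi(e)=0$ for every other edge with $Z_e\in B$.

The sum of $\varphi$ around a cycle of $K^+$ is the coefficient of $Z_y$ in that cycle. This has two consequences.

(i) Every triangle of $X$ has either zero or two edges with $\varphi\ne0$. Indeed, it is a member of $B$ different from $Z_y$, so its sum is zero.

(ii) Let $q_1q_2$ and $q_3q_4$ be node-disjoint edges of $K$ whose four ends all lie in $K[u]$ or all lie in $K[v]$. Then $\varphi$ vanishes on one of them. Indeed, any two of these four nodes are joined by an undamaged handle, on which $\varphi$ vanishes. Using handles we form cycles with node orders $q_1q_2q_3q_4$ and $q_1q_2q_4q_3$. Their sums are $\varphi(q_1q_2)\pm\varphi(q_3q_4)$. If both terms were nonzero, one sum would be $\pm2$, contrary to Lemma 1.

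Choose a triangle $uvw\in X$. By (i), after exchanging the names $u$ and $v$ if necessary, $\varphi(uw)\ne0$ and $\varphi(vw)=0$.

Let $uqq'$ be any triangle of $X$ with $\varphi(uq)\ne0$. Suppose that $\varphi(uq')=0$. Then $\varphi(qq')\ne0$ by (i). By (ii), the edge $qq'$ meets both $uv$ and $uw$. It does not contain $u$, so it equals $vw$. This contradicts $\varphi(vw)=0$.

It follows that $\varphi$ is nonzero on the whole equivalence class of $y$ at $u$. This class therefore contains no other edge of $Y$, as claimed.

Consequently every component of the spanning subgraph $(V(\widetilde K),Y)$ is a star, possibly a single node. Each star has at most 12 nodes.

*Thirdly, few clusters contain more than one star.* Let $\sigma$, $\sigma_0$ and $\sigma_1$ be the numbers of components of the spanning subgraphs of $\widetilde K$ with edge sets $E_X$, $Y_0$ and $Y$, respectively.

Let $h$ be a rational function on $V(\widetilde K)$ that is constant on each component of $Y_0$. It defines the linear functional

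$$C\longmapsto\sum_{e\in E_X}C(e)\big(h(\operatorname{head}e)-h(\operatorname{tail}e)\big)$$

on the rational cycle space of $G$, where heads and tails are taken in $\widetilde K$. On a triangle of $X$ this sum telescopes to zero. On a root triangle $Z_e\in B$ it vanishes, because $e\in Y_0$ or $e\notin E_X$.

Evaluating on all $Z_e$ shows that the functional is zero exactly when $h$ is constant on every cluster. These functionals thus form a space of dimension $\sigma_0-\sigma$. They vanish on $\nu-k$ independent vectors, so $\sigma_0-\sigma\le k$. Hence $\sigma_1-\sigma\le265k$.

A cluster with $i\ge2$ stars contributes $i-1\ge i/2$ to this difference. Such clusters therefore contain at most $530k$ stars in total, and at most $6360k$ nodes.

*Finally, we define an assignment.* Call a variable $x$ good if its five variable triangles belong to $X$ and the cluster containing the edge $x\bar x$ is spanned by one star. At most $k'+6360k$ variables are not good. They account for at most

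$$5(k'+6360k)\le M(k+k')$$

literal triangles.

Let $x$ be good, and let the center of its star be a copy of the node $q$ of $K$. Every node with a copy in this cluster equals $q$ or is adjacent to $q$ in $K$. These nodes include $x$, $\bar x$ and five different nodes $b_j$. The common neighbors of $x$ and $\bar x$ in $K$ are nodes $b_j$, and these are pairwise nonadjacent. Hence $q\in\{x,\bar x\}$. Make the literal $q$ true. Give the variables that are not good arbitrary values.

Consider a literal triangle $(\ell,b_j,c_j)\in X$ whose variable is good. It shares the edge $\ell b_j$ with a variable triangle, so it lies in the cluster of that variable. Since $c_j$ is not adjacent to $\bar\ell$, the center is a copy of $\ell$. Thus clause $j$ is satisfied.

No second literal triangle $(\ell',b_j,c_j)$ belongs to $X$. Otherwise the shared edge $b_jc_j$ would put a copy of $\ell'$ in the same cluster, although $\ell'$ is neither equal nor adjacent to $\ell$.

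So the literal triangles of good variables belong to distinct satisfied clauses, and there are at most $\mathrm{sat}(F)$ of them. ∎

**Theorem 2** For some constant $\varepsilon>0$, it is NP-hard to approximate the minimum weight of a totally unimodular cycle basis within a factor $1+\varepsilon$, even in simple graphs with unit weights.

**Proof:** Run Algorithm TR. If $F$ is satisfiable, Lemma 5 gives a basis of weight $\Lambda$. If $\mathrm{sat}(F)\le(1-\delta)N$, then (4) and Lemma 6 show that every totally unimodular basis has weight at least

$$\Lambda+2\big(N-\mathrm{sat}(F)\big)\ge\Lambda+2\delta N.$$

Since $0<\Lambda=O(N)$, Property 3 gives a constant gap.

All weights are positive integers bounded by a constant. Replace each edge by a path of unit edges of the same total weight. This preserves the cycles and their weights, and it only repeats rows of each cycle matrix. It therefore preserves total unimodularity in both directions. ∎

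## 6 Conclusion

Unless P = NP, neither minimum integral cycle bases nor minimum totally unimodular cycle bases admit a polynomial-time algorithm or a polynomial-time approximation scheme. For integral bases, each substructure supplies its $m_r-H_r$ basis cycles easily, and the hardness lies in selecting the substructure vectors. For totally unimodular bases, the coefficient bound forces connected sets of triangles to choose centers.

The constants in our gaps are small and have not been optimized. The weakly fundamental bases of [9] give an $O(\log|V|)$ approximation for the integral problem. This paper does not determine whether either problem has a constant-factor approximation.

## Appendix A

Table 1: Notations

| Notation | Description |
|---|---|
| $m$, $H$, $\nu=m-H$ | numbers of edges, hidden nodes and basis cycles |
| $\mathcal Z(G)$ | lattice of integer circulations |
| $N$, $\mathrm{sat}(F)$ | number of clauses, and largest number satisfied together |
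| $P_l$ | the $l$-th petal |
| $\alpha_r$, $G_r$ | an integer vector and its substructure |
| $\mathcal T_r$, $B_r$ | all triangles of $G_r$, and all but the last one |
| $\Pi$ | a set of primes, equal to $\{2,3,5,7,211\}$ in Section 4 |
| $a_o$, $f_o$ | the two vectors of occurrence $o$ |
| $K$, $K^+$ | the base graph without and with handles |
| $Z_e$ | the root triangle of edge $e$ |
| $\widetilde K$ | the graph formed by the chosen base triangles after splitting nodes |
| $k$, $k'$, $t$ | numbers of long cycles, omitted variable triangles and chosen literal triangles |
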